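\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\title{\LARGE \bf
A short proof of the two-time-scale consensus bound\\ over clustered networks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Vcal}{{\cal V}}
\newcommand{\Abf}{{\bf A}}
\newcommand{\Ibf}{{\bf I}}
\newcommand{\Qbf}{{\bf Q}}
\newcommand{\Vbf}{{\bf V}}
\newcommand{\Wbf}{{\bf W}}
\newcommand{\Xbf}{{\bf X}}
\newcommand{\1}{{\mathbf{1}}}
\newcommand{\xbar}{{\bar{x}}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study consensus over a network made of clusters, each with one leader and several followers. The followers move toward their leader with step size $\gamma$, and the leaders average uniformly delayed values with step size $\beta$. For doubly stochastic weights and a constant initial history, Pham, Doan, and Nguyen bounded the error of this method by three geometric terms and a residual proportional to $\beta/\gamma$.

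We give a shorter proof of their bound, in the same setting and for all $\beta,\gamma\in(0,1)$, with mixing measured by second singular values as their argument requires. An exact identity replaces each cluster by a single virtual follower, and one induction treats the network that remains. The proof uses neither the Gr\"onwall--Bellman inequality nor any sum over past iterates, and it halves the coefficient of the leaders' term. It also shows that the residual can be deleted from the original bound when $2\beta\le\gamma$. An explicit example shows that this threshold cannot be improved.
\end{abstract}

\section{Introduction}
In a clustered network, agents communicate often inside their own group and seldom across groups. Power grids \cite{Romeres13}, robot teams working far apart \cite{Funada20}, and communities that exchange opinions through representatives \cite{Mor16} have this structure. Agreement in such a network forms quickly within the groups and slowly among them.

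The classical treatment of these two time scales is by singular perturbation, which yields a reduced model of the slow motion \cite{Chow85,Biyik08}. Pham, Doan, and Nguyen \cite{PDN} instead built the two scales into a discrete-time algorithm, and proved a finite-time error bound that is explicit in the topology and in the delay between clusters. The later studies \cite{Dutta21a,Dutta21b} obtained rates from composite Lyapunov functions. They concern continuous-time dynamics without delays, and we know of no proof of the bound in \cite{PDN} other than the original one.

That proof has three lemmas, on the disagreement inside a cluster, the disagreement among the leaders, and the gap between a cluster's average and its leader. Most of the work lies in the second, which builds on \cite{Doan17}. There the delayed recursion is expanded into a convolution, a sequence of weighted partial sums is introduced, a recursion for those sums is solved by a Gr\"onwall--Bellman argument, and the solution is substituted back.

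A more direct way to handle a delay is to compare with a geometric sequence. This is the standard method for discrete Halanay inequalities \cite{Liz02} and for asynchronous iterations \cite{Feyz14,Feyz21}. We borrow the method, but invoke no result of these works.

\textbf{Contribution.}
We prove \cite[Theorem 1]{PDN} with one induction and one identity, for doubly stochastic weights, a constant initial history, and any step sizes $\beta,\gamma\in(0,1)$. Two observations shorten the argument. First, the rate $\eta$ in that theorem is at least $1-\beta$. This alone lets an induction pass through the delay, so the whole Gr\"onwall--Bellman computation is replaced by one displayed inequality. Second, by linear superposition, each cluster differs from a single virtual follower by an explicit transient. Its average and its disagreement therefore need no separate dynamics. The resulting bound is slightly stronger than the original. With a few more lines, we also remove the residual term of the original bound when $2\beta\le\gamma$.

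Section \ref{sec:prob} recalls the algorithm, and Section \ref{sec:results} contains the proof. Section \ref{sec:examples} gives two examples that mark the limits of the statements; the proof does not depend on them.

\section{Distributed two-time-scale consensus methods}
\label{sec:prob}
The model is that of \cite{PDN}. There are $r$ clusters. Cluster $a$ has a leader with state $x_{\ell}^{a}(k)\in\Rset^{d}$ and followers $i\in\Vcal^{a}$ with states $x_{i}^{a}(k)\in\Rset^{d}$. The followers' states form the rows of a matrix $\Xbf^{a}(k)$, and the leaders' states form the rows of $\Xbf_{\ell}(k)$. The averages of these rows are $\xbar^{a}(k)$ and $\xbar_{\ell}(k)$, respectively.

Fix step sizes $\beta,\gamma\in(0,1)$ and an integer delay $\tau\ge0$. With $\1$ the all-ones vector, the algorithm is, for $k\ge0$,
\begin{align}
\Xbf^{a}(k+1) &= (1-\gamma)\Wbf^{a}\Xbf^{a}(k) + \gamma \1 x_{\ell}^{a}(k)^T,\label{eq:follower}\\
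\Xbf_{\ell}(k+1) &= (1-\beta)\Xbf_{\ell}(k) + \beta \Vbf(k)\Xbf_{\ell}(k-\tau).\label{eq:leader}
\end{align}
The matrix $\Wbf^{a}$ holds the weights of the graph inside cluster $a$, and $\Vbf(k)$ holds those of the time-varying graph of the leaders. As in \cite{PDN}, the initial history is constant, that is, $\Xbf_{\ell}(k)=\Xbf_{\ell}(0)$ for $-\tau\le k\le0$. We write $P$ for the largest Euclidean norm of an initial state in the network.

\begin{remark}
The algorithm is designed for $\beta\ll\gamma$, but Theorem \ref{thm:main} below needs no relation between the step sizes.
\end{remark}

\section{Main results}\label{sec:results}
This section fixes the notation, recalls the bound of \cite{PDN}, and proves it. We use only the following part of Assumptions 1--3 in \cite{PDN}.

\begin{assump}\label{assump:ds}
All the matrices $\Wbf^{a}$ and $\Vbf(k)$ are doubly stochastic: their entries are nonnegative, and each row and each column sums to one.
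\end{assump}

Vectors carry the Euclidean norm and matrices the spectral norm, so the norm of a matrix bounds that of each of its rows. Let $\Qbf=\Ibf-\frac1n\1\1^T$, with $n$ given by the context. Multiplying by this orthogonal projection subtracts the average row from every row. For a doubly stochastic $\Abf$, put $\sigma(\Abf)=\|\Abf\Qbf\|$, which is the second largest singular value of $\Abf$. Since $\Qbf\Abf=\Abf\Qbf=(\Abf\Qbf)\Qbf$, every $\Xbf$ satisfies
\begin{align}
\|\Qbf\Abf\Xbf\|\le\sigma(\Abf)\|\Qbf\Xbf\|,\qquad \|\Qbf\Xbf\|\le\|\Xbf\|.\label{eq:mix}
\end{align}
Set $\sigma_{a}=\sigma(\Wbf^{a})$, $\delta_{C}=\sup_{k\ge0}\sigma(\Vbf(k))$, and
\begin{align*}
\eta&=1-\beta+\frac{\delta_{C}\beta}{(1-\beta)^{\tau}},\\
T_{a}(k)&=(1-\gamma)^{k}\left(\sigma_{a}^{k}\|\Xbf^{a}(0)\|+\|\xbar^{a}(0)-x_{\ell}^{a}(0)\|\right),
\end{align*}
with $0^0=1$. In this notation, \cite[Theorem 1]{PDN} is the bound
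\begin{align}
\|x_{i}^{a}(k)-\xbar_{\ell}(k)\|\le T_{a}(k)+2\eta^{k}\|\Xbf_{\ell}(0)\|+\frac{2P\beta}{\gamma}.\label{eq:PDN}
\end{align}

We attach to each leader a \emph{virtual follower}, which starts at the leader's state and listens to no other node:
\begin{align}
\begin{aligned}
u^{a}(0)&=x_{\ell}^{a}(0),\\
u^{a}(k+1)&=(1-\gamma)u^{a}(k)+\gamma x_{\ell}^{a}(k).
\end{aligned}\label{eq:virtual}
\end{align}
Our only lemma concerns the network formed by the leaders and their virtual followers.

\begin{lem}\label{lem:main}
Under Assumption \ref{assump:ds}, for all $a$ and all $k\ge0$,
\begin{align}
\|\Qbf\Xbf_{\ell}(k)\|&\le\eta^{k}\|\Xbf_{\ell}(0)\|,\label{eq:agree}\\
\|u^{a}(k)-x_{\ell}^{a}(k)\|&\le 2P\beta/\gamma.\label{eq:track}
\end{align}
\end{lem}

\begin{proof}
Both bounds hold at time $0$. Assume that they hold up to time $k$, and let $s=\max\{k-\tau,0\}$, so that $\Xbf_{\ell}(k-\tau)=\Xbf_{\ell}(s)$. From $\eta\ge1-\beta$ and $0\le k-s\le\tau$ we get $\eta^{s}\le\eta^{k}/(1-\beta)^{\tau}$. Hence \eqref{eq:leader} and \eqref{eq:mix} give
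\begin{align*}
\|\Qbf\Xbf_{\ell}(k+1)\|&\le\left((1-\beta)\eta^{k}+\delta_{C}\beta\eta^{s}\right)\|\Xbf_{\ell}(0)\|\\
&\le\eta^{k+1}\|\Xbf_{\ell}(0)\|.
\end{align*}
Since \eqref{eq:leader} takes convex combinations, the leaders stay in the ball of radius $P$ about the origin. At each step a leader covers a fraction $\beta$ of its distance to a point of this ball, so it moves by at most $2P\beta$. By \eqref{eq:virtual}, therefore,
\begin{align*}
&\|u^{a}(k+1)-x_{\ell}^{a}(k+1)\|\\
&\quad\le(1-\gamma)\|u^{a}(k)-x_{\ell}^{a}(k)\|+2P\beta\le 2P\beta/\gamma,
\end{align*}
which completes the induction.
\end{proof}

The difference between the real followers and the virtual one can be computed exactly, and this gives the theorem.

\begin{thm}\label{thm:main}
Let Assumption \ref{assump:ds} hold, let $\beta,\gamma\in(0,1)$, and let the states follow \eqref{eq:follower}--\eqref{eq:leader} from a constant initial history. Then, for all $a$, all $i\in\Vcal^{a}$, and all $k\ge0$,
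\begin{align}
\|x_{i}^{a}(k)-\xbar_{\ell}(k)\|\le T_{a}(k)+\eta^{k}\|\Xbf_{\ell}(0)\|+\frac{2P\beta}{\gamma}.\label{eq:main}
\end{align}
In particular, \eqref{eq:PDN} holds.
\end{thm}

\begin{proof}
Subtract \eqref{eq:virtual} from each row of \eqref{eq:follower}. The leader's state cancels and $\Wbf^{a}\1=\1$, so each step multiplies $\Xbf^{a}(k)-\1u^{a}(k)^T$ by $(1-\gamma)\Wbf^{a}$. This matrix starts at $\Qbf\Xbf^{a}(0)+\1(\xbar^{a}(0)-x_{\ell}^{a}(0))^T$, so at time $k$ it equals
\begin{align*}
(1-\gamma)^{k}\left[\Qbf(\Wbf^{a})^{k}\Xbf^{a}(0)+\1(\xbar^{a}(0)-x_{\ell}^{a}(0))^T\right].
\end{align*}
Taking row $i$ and using \eqref{eq:mix}, we obtain
\begin{align}
\|x_{i}^{a}(k)-u^{a}(k)\|\le T_{a}(k).\label{eq:transient}
\end{align}
As $x_{\ell}^{a}(k)-\xbar_{\ell}(k)$ is row $a$ of $\Qbf\Xbf_{\ell}(k)$, adding \eqref{eq:agree}, \eqref{eq:track}, and \eqref{eq:transient} proves \eqref{eq:main}.
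\end{proof}

The proof of the theorem of \cite{PDN} is now complete. When the two time scales differ by a factor of at least two, the virtual follower also shows that the residual in \eqref{eq:PDN} is unnecessary.

\begin{cor}\label{cor:exact}
In the setting of Theorem \ref{thm:main}, $\xbar_{\ell}(k)$ equals $x^{\star}\triangleq\xbar_{\ell}(0)$ for all $k$. If moreover $2\beta\le\gamma$, then
\begin{align}
\|x_{i}^{a}(k)-x^{\star}\|\le T_{a}(k)+2\eta^{k}\|\Xbf_{\ell}(0)\|.\label{eq:exact}
\end{align}
\end{cor}

\begin{proof}
Averaging the rows of \eqref{eq:leader} gives $\xbar_{\ell}(k+1)=(1-\beta)\xbar_{\ell}(k)+\beta\xbar_{\ell}(k-\tau)$. The history is constant, so $\xbar_{\ell}(k)=x^{\star}$ for all $k$. By \eqref{eq:transient}, it remains to show that $\|u^{a}(k)-x^{\star}\|\le2\eta^{k}\|\Xbf_{\ell}(0)\|$. At time $0$ this follows from \eqref{eq:agree}. If it holds at time $k$, then \eqref{eq:virtual} and \eqref{eq:agree} give
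\begin{align*}
\|u^{a}(k+1)-x^{\star}\|\le\left(2(1-\gamma)+\gamma\right)\eta^{k}\|\Xbf_{\ell}(0)\|.
\end{align*}
Since $2-\gamma\le2(1-\beta)\le2\eta$, it holds at time $k+1$.
\end{proof}

\begin{remark}
We close the section by comparing these results with \cite{PDN}.

1. The further assumptions made there, on connectivity and positive weights, serve to make $\sigma_{a}<1$ and $\delta_{C}<1$. The step size condition of \cite[Lemma 2]{PDN} amounts to $(1-\beta)^{\tau}>\delta_{C}$, that is, to $\eta<1$. Our inequalities hold with or without these conditions. If $\eta<1$ and $2\beta\le\gamma$, then \eqref{eq:agree} and \eqref{eq:exact} show that every leader and every follower converges geometrically to $x^{\star}$.

2. The matrix norm is not specified in \cite{PDN}. The spectral norm is at most the Frobenius norm, so \eqref{eq:main} implies \eqref{eq:PDN} under either reading. Also, $\sigma_{a}$ is called an eigenvalue there but is used as a singular value, as in \eqref{eq:mix}. Section \ref{sec:small} shows that \eqref{eq:PDN} would be false with the eigenvalue.

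3. We have kept two ingredients of \cite{PDN}: the standard estimate \eqref{eq:mix}, and the one-step inequality behind \eqref{eq:track}, which \cite[Lemma 3]{PDN} applies to the cluster average. Theorem \ref{thm:main} no longer needs the recursions for the averages, the convolution formula, the weighted partial sums and their Gr\"onwall--Bellman estimate, or any geometric series.
\end{remark}

\section{Numerical examples}
\label{sec:examples}
Both examples are computed by hand. They use scalar states and complete graphs with positive weights, so they meet all the assumptions of \cite{PDN}. In both, $\Vbf(k)=\frac1r\1\1^T$ and $\tau$ is arbitrary, which gives $\delta_{C}=0$ and $\eta=1-\beta$.

\subsection{A small network: the meaning of $\sigma_{a}$}
\label{sec:small}
Take two clusters, and give the first one three followers with
\begin{align*}
\Wbf^{1}=\frac1{12}\begin{pmatrix}5&5&2\\3&3&6\\4&4&4\end{pmatrix},\qquad
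\Xbf^{1}(0)=\begin{pmatrix}1\\1\\-2\end{pmatrix}.
\end{align*}
Start all other nodes at $0$ and let $\gamma=1/2$. Then $P=2$, the leaders remain at $0$, and $x_{1}^{1}(1)=1/4$. Since $(\Wbf^{1})^{2}=\frac13\1\1^T$, the eigenvalues of $\Wbf^{1}$ are $1,0,0$. If $\sigma_{1}$ meant the second eigenvalue, or its modulus, then \eqref{eq:PDN} at $k=1$ would read $1/4\le8\beta$. This is false for $\beta<1/32$.

\subsection{A large network: the threshold $2\beta\le\gamma$}
Suppose that $2\beta>\gamma$. Let each $\Wbf^{a}$ have equal entries, so that $\sigma_{a}=0$. Start the first leader at $1-1/r$, the other leaders at $-1/r$, and every follower at its leader's state. Then $x^{\star}=0$, $\|\Xbf_{\ell}(0)\|=\sqrt{1-1/r}$, $\Xbf_{\ell}(k)=\eta^{k}\Xbf_{\ell}(0)$, and $T_{a}(k)=0$ for $k\ge1$. By \eqref{eq:follower}, the followers of the first cluster satisfy
\begin{align*}
x_{i}^{1}(k)=c_{k}\sqrt{1-1/r}\;\eta^{k}\|\Xbf_{\ell}(0)\|,
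\end{align*}
where
\begin{align*}
c_{0}=1,\qquad c_{k+1}=\frac{(1-\gamma)c_{k}+\gamma}{1-\beta}.
\end{align*}
This sequence does not depend on $r$. It tends to $\gamma/(\gamma-\beta)>2$ if $\beta<\gamma$, and to infinity otherwise. Fix $k\ge1$ with $c_{k}>2$, and choose $r$ so large that $c_{k}\sqrt{1-1/r}>2$. Then \eqref{eq:exact} fails. Together with Corollary \ref{cor:exact}, this shows that the residual can be deleted from \eqref{eq:PDN} for all networks satisfying Assumption \ref{assump:ds} exactly when $2\beta\le\gamma$.

\section{Conclusions and future work}
For doubly stochastic weights, a uniform delay, and a constant initial history, the finite-time bound of \cite{PDN} follows from one induction and one linear identity. The argument halves the coefficient of the leaders' term. With the original coefficient, it removes the residual when $2\beta\le\gamma$. Delays that differ from link to link are not covered, because the leaders' update then no longer has the form \eqref{eq:leader}. It would be useful to have an equally short analysis of that case.

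\end{document}
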